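\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Exp}{\mathbb{E}\,}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\TW}{\mathrm{TW}_1}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Decoupling Products of Correlated Gaussian Matrices]{Decoupling Products of Correlated Gaussian Matrices and Type B Narayana Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

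\begin{abstract}
We study the product $XY^*$, where the columns of $\binom{X}{Y}$ are independent copies of a centered Gaussian vector, real or circular complex, with an arbitrary covariance. We prove that in every dimension its singular values have the same joint law as those of an explicit matrix built from two Gaussian matrices and one Haar matrix, all independent. The cross-covariance enters this matrix as an additive term. For the product of two opposite blocks, of sizes $n\times n$ and $n\times(n+1)$, of a real Gaussian elliptic matrix, the decoupled matrix is
$$\Gamma_1\diag\bigl(|1+\rho e^{i\theta_1}|,\dots,|1+\rho e^{i\theta_n}|\bigr)\Gamma_2\,,$$
where the angles form the circular orthogonal ensemble. This explains at finite size the type B Narayana polynomials found by Alexeev and Tikhomirov. As consequences, the expectation of any unitarily invariant norm of $XY^*$ is convex in the cross-covariance; and for real square $X$ and $Y$ with identity marginal covariances, the largest singular value obeys the Tracy--Widom law for every sequence of cross-correlation matrices.
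\end{abstract}

\maketitle

\section{Introduction}
Let $\mathcal X$ be a real Gaussian elliptic $N\times N$ matrix. Its entries are standard normal, and the only dependence among them is the correlation $\rho$ between $\mathcal X_{ij}$ and $\mathcal X_{ji}$. Alexeev and Tikhomirov \cite{AT} showed, by counting chord diagrams, that the symmetrized singular value distribution of $\mathcal X^2/N$ tends to a law $G$ whose even free cumulants are the Narayana polynomials of type B. By Parseval's identity these polynomials are averages over a circle:
\begin{equation}\label{eq:parseval}
c_{2k}(\rho)=\sum_{j=0}^k\binom kj^2\rho^{2j}=\frac1{2\pi}\int_0^{2\pi}|1+\rho e^{i\theta}|^{2k}\,d\theta\,.
\end{equation}
On the other hand, if $\Gamma_1,\Gamma_2$ are independent square Gaussian matrices and $D$ is diagonal, then the limiting even free cumulants for $\Gamma_1D\Gamma_2/N$ are the even moments of $D$ (see Section \ref{sec:free}). So in the limit the correlation between the two factors of $\mathcal X^2$ can be traded for a third, independent factor with entries $|1+\rho e^{i\theta}|$. We ask where the angles $\theta$ come from. \emph{Is there an exact identity, at finite size, which removes the correlation between two Gaussian factors?}

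We show that there is one, and that it holds for an arbitrary covariance. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Let $(x,y)\in\mathbb F^p\times\mathbb F^q$ be a centered Gaussian vector, circularly symmetric if $\mathbb F=\mathbb C$, and put
$$\Sigma_{11}=\Exp xx^*\,,\qquad \Sigma_{12}=\Exp xy^*\,,\qquad \Sigma_{22}=\Exp yy^*\,.$$
The covariance may be degenerate. Take $n$ independent copies of $(x,y)$ as the columns of a $p\times n$ matrix $X$ and a $q\times n$ matrix $Y$. Thus $XY^*/n$ is the sample cross-covariance matrix. Set
$$m=n+1\ \text{ if }\mathbb F=\mathbb R\,,\qquad m=n\ \text{ if }\mathbb F=\mathbb C\,.$$
Let $\Gamma_1$ and $\Gamma_2$ be $n\times p$ and $q\times m$ matrices of independent standard Gaussian variables in $\mathbb F$. Let $U$ be a Haar orthogonal, respectively unitary, $m\times m$ matrix, and let $U_{a,b}$ be its upper left $a\times b$ corner. The matrices $\Gamma_1,\Gamma_2,U$ are independent. We denote singular values by $\sigma_1\ge\sigma_2\ge\dots$, completed by zeros, and we write $A\simeq B$ if the sequences of singular values of $A$ and $B$ have the same law.

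\begin{theorem}\label{th:main}
For all $p,q,n$ and every covariance,
\begin{equation}\label{eq:main}
XY^*\simeq \Gamma_1\Sigma_{12}\Gamma_2+(\Gamma_1\Sigma_{11}\Gamma_1^*)^{1/2}\,U_{n,m}\,(\Gamma_2^*\Sigma_{22}\Gamma_2)^{1/2}\,.
\end{equation}
If $p,q\le m$, then also
\begin{equation}\label{eq:product}
XY^*\simeq \Gamma_1\bigl(\Sigma_{12}+\Sigma_{11}^{1/2}\,U_{p,q}\,\Sigma_{22}^{1/2}\bigr)\Gamma_2\,.
\end{equation}
\end{theorem}

The angles appear when the correlation is scalar. Recall that the circular $\beta$-ensemble has density proportional to $\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta$.

\begin{theorem}\label{th:circ}
Let $p=n$, $q=m$, $\Sigma_{11}=I_n$, $\Sigma_{22}=I_m$ and $(\Sigma_{12})_{ij}=\rho\delta_{ij}$, where $-1\le\rho\le1$. Let $\theta_1,\dots,\theta_n$ form the circular $\beta$-ensemble, with $\beta=1$ for $\mathbb F=\mathbb R$ and $\beta=2$ for $\mathbb F=\mathbb C$. Then
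$$XY^*\simeq\Gamma_1D\Gamma_2'\,,\qquad D=\diag\bigl(|1+\rho e^{i\theta_1}|,\dots,|1+\rho e^{i\theta_n}|\bigr)\,,$$
where $\Gamma_2'$ is a standard Gaussian $n\times m$ matrix and the three factors are independent. For all $n$ and $k$, the moment $\frac1n\Exp\Tr D^{2k}$ equals $c_{2k}(\rho)$.
\end{theorem}

In the real case this $XY^*$ is a part of $\mathcal X^2$. Take $N=2n+1$, and put $X_{ia}=\mathcal X_{i,n+a}$ and $Y_{ja}=\mathcal X_{n+a,j}$, where $i,a\le n$ and $j\in\{1,\dots,n,2n+1\}$. Then $(XY^*)_{ij}$ is the contribution to $(\mathcal X^2)_{ij}$ of the intermediate indices $n+1,\dots,2n$. The matrix $XY^*/n$ has the same limiting law $G$ as $\mathcal X^2/N$. We do not claim a finite-size identity for the whole of $\mathcal X^2$.

The right-hand side of \eqref{eq:main} is affine in $\Sigma_{12}$, which yields a comparison inequality.

\begin{cor}\label{cor:convex}
Fix $\Sigma_{11}$ and $\Sigma_{22}$. Let $\Phi:\mathbb R^n\to\mathbb R$ be convex and invariant under permutations and sign changes of the coordinates. Then $\Exp\Phi(\sigma_1(XY^*),\dots,\sigma_n(XY^*))$ is an even convex function of $\Sigma_{12}$, possibly infinite. In particular, if $Y'$ is a copy of $Y$ independent of $X$, then for every unitarily invariant norm
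$$\Exp\|XY^*\|\ge\Exp\|XY'^*\|\,.$$
\end{cor}

The main application concerns real matrices, for which determinantal methods are not available. Let $p=q=n$, $\Sigma_{11}=\Sigma_{22}=I$ and $\Sigma_{12}=R$. The singular values $r_i\in[0,1]$ of $R$ are the canonical correlations of $x$ and $y$. Put
\begin{equation}\label{eq:measures}
\mu_n=\frac1{2n}\sum_{i=1}^n(\delta_{-r_i}+\delta_{r_i})\,,\qquad \eta=\frac12(\delta_{-1}+\delta_1)\,,\qquad \nu_n=\mu_n\boxplus\eta\,,
\end{equation}
where $\boxplus$ is the free additive convolution, and define
$$K_n(t)=\int\frac{d\nu_n(s)}{t(1-t^2s^2)}\,,\qquad 0<t<\frac1{\max\supp\nu_n}\,.$$

\begin{theorem}\label{th:tw}
Let $\mathbb F=\mathbb R$, $p=q=n$ and $\Sigma_{11}=\Sigma_{22}=I$, and let $\Sigma_{12}=R=R_n$ be any sequence of cross-correlation matrices. Then $K_n$ has a unique minimum point $t_n$, the numbers $K_n''(t_n)$ are bounded away from $0$ and $\infty$, and
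$$\frac{2n^{2/3}}{K_n''(t_n)^{1/3}}\left(\frac{\sigma_1(XY^*)}n-K_n(t_n)\right)\Longrightarrow\TW\,,$$
where $\TW$ is the GOE Tracy--Widom law.
\end{theorem}

No rank, convergence or regularity condition is imposed on $R_n$. So in the square case no choice of correlations produces an outlier or another edge law. For $R=\rho I$ we have
$$K_n(t)=\frac1{t\sqrt{(1-(1+\rho)^2t^2)(1-(1-\rho)^2t^2)}}\,,$$
which is $1/t$ plus the $\mathcal R$-transform of $G$ found in \cite{AT}. For $\rho=1$ the centering is $4$ and the scale is $2^{4/3}n^{-2/3}$, the classical values for a square Wishart matrix.

For complex matrices, the singular values of two coupled factors are known to be determinantal when the inverse covariance has a special form \cite{AS,Liu,ACLS}. The soft edge was treated in \cite{SZ} for complex matrices with a scalar coupling. Section \ref{sec:concl} gives a fuller comparison with earlier work.

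\section{Moments}\label{sec:moments}
To prove Theorem \ref{th:main} we compare the expectations of all symmetric polynomials in the squared singular values.

For a partition $\kappa$, let $\ell(\kappa)$ be its length, $h_\kappa$ its hook product and $\pi_\kappa$ the Schur functor. Thus $\pi_\kappa(AB)=\pi_\kappa(A)\pi_\kappa(B)$ and $\pi_\kappa(A^*)=\pi_\kappa(A)^*$, also for rectangular matrices. The trace $\chi_\kappa(F)=\Tr\pi_\kappa(F)$ is the Schur polynomial of the eigenvalues of $F$. Let $Z_\lambda(F)$ be the zonal polynomial of the eigenvalues, normalized as in \cite[Chapter VII]{Mac}. We write $2\lambda=(2\lambda_1,2\lambda_2,\dots)$ and
$$(n)_\kappa=\prod_{(i,j)\in\kappa}(n+j-i)\,,\qquad [n]_\lambda=\prod_{(i,j)\in\lambda}(n+2j-i-1)\,.$$
Grouping the cells of $2\lambda$ in horizontal pairs, we get
\begin{equation}\label{eq:dup}
(n)_{2\lambda}=[n]_\lambda[n+1]_\lambda\,.
\end{equation}
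This identity is the reason for the choice $m=n+1$ in the real case.

We need the following classical facts; see \cite[Chapters I and VII]{Mac} and \cite{HSS}.

\begin{prop}\label{prop:facts}
\begin{enumerate}[(a)]
\item The entries of the matrices $\pi_\kappa(A)$, $\ell(\kappa)\le\min(p,q)$, form a basis of the polynomials in the entries of a $q\times p$ matrix $A$.
\item We have $\chi_\kappa(I_n)=(n)_\kappa/h_\kappa$ and, for $\|F\|<1$ in the case of determinants,
\begin{align*}
e^{\Tr F}&=\sum_\kappa\frac{\chi_\kappa(F)}{h_\kappa}\,,&\det(I-F)^{-n}&=\sum_\kappa\frac{(n)_\kappa}{h_\kappa}\chi_\kappa(F)\,,\\
e^{\frac12\Tr F}&=\sum_\lambda\frac{Z_\lambda(F)}{h_{2\lambda}}\,,&\det(I-F)^{-n/2}&=\sum_\lambda\frac{[n]_\lambda}{h_{2\lambda}}Z_\lambda(F)\,.
\end{align*}
\item If $\ell(\lambda)\le m$, there is a unit vector $v_\lambda$, fixed by the orthogonal group of size $m$, such that for all complex $m\times m$ matrices $F$
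$$\langle\pi_{2\lambda}(F)v_\lambda,v_\lambda\rangle=Z_\lambda(FF^\top)/[m]_\lambda\,.$$
For Haar orthogonal $U$, the expectation $\Exp\chi_\kappa(FU)$ equals this number if $\kappa=2\lambda$, and is zero if $\kappa$ has an odd part.
\item For Haar unitary $U$ of size $m$ and $\ell(\lambda),\ell(\kappa)\le m$,
$$\Exp\chi_\lambda(FU)\overline{\chi_\kappa(F'U)}=\delta_{\lambda\kappa}\,\chi_\lambda(FF'^*)/\chi_\lambda(I_m)\,.$$
\item If $\Gamma$ is a standard Gaussian $n\times p$ matrix and $T=T^*$, then $\Exp Z_\lambda(\Gamma T\Gamma^*)=[n]_\lambda Z_\lambda(T)$ in the real case, and $\Exp\chi_\lambda(\Gamma T\Gamma^*)=(n)_\lambda\chi_\lambda(T)$ in the complex case.
\end{enumerate}
\end{prop}

For a rectangular matrix $M$ define
\begin{align*}
P_\lambda(M)&=Z_\lambda(MM^*)\,,&d_\lambda&=(n)_{2\lambda}&&\text{if }\mathbb F=\mathbb R\,,\\
P_\lambda(M)&=\chi_\lambda(MM^*)\,,&d_\lambda&=(n)_\lambda^2&&\text{if }\mathbb F=\mathbb C\,.
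\end{align*}
Note that $d_\lambda>0$ when $\ell(\lambda)\le n$. Applying (e) twice and using \eqref{eq:dup}, we obtain for every fixed $p\times q$ matrix $M$
\begin{equation}\label{eq:gauss}
\Exp P_\lambda(\Gamma_1M\Gamma_2)=d_\lambda P_\lambda(M)\,.
\end{equation}

\begin{lemma}\label{lem:moments}
Let $p,q\le m$ and $M=\Sigma_{12}+\Sigma_{11}^{1/2}U_{p,q}\Sigma_{22}^{1/2}$. Then
$$\Exp P_\lambda(XY^*)=d_\lambda\,\Exp P_\lambda(M)\quad\text{for all }\lambda\,.$$
\end{lemma}

\begin{proof}
We prove the stronger identities
\begin{align}
\Exp\pi_\kappa(XY^*)&=(n)_\kappa\,\Exp\pi_\kappa(M)&&\text{if }\mathbb F=\mathbb R\,,\label{eq:real}\\
\Exp\pi_\lambda(XY^*)\otimes\overline{\pi_\kappa(XY^*)}&=(n)_\lambda(n)_\kappa\,\Exp\pi_\lambda(M)\otimes\overline{\pi_\kappa(M)}&&\text{if }\mathbb F=\mathbb C\,.\label{eq:complex}
\end{align}
They imply the lemma. Indeed, in the real case $P_\lambda(M)$ is a linear combination of the entries of $\pi_{2\lambda}(M)$, by (c) applied to $M$ padded with zeros. In the complex case $P_\lambda(M)$ is the sum of the squared moduli of the entries of $\pi_\lambda(M)$.

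We can write $x=\Sigma_{11}^{1/2}x'$ and $y=\Sigma_{22}^{1/2}y'$, where $x',y'$ are jointly Gaussian and each has identity covariance. In the degenerate case one adds independent Gaussian components in the kernels. Since $\pi_\kappa$ is multiplicative, we may therefore assume that $\Sigma_{11}=I$ and $\Sigma_{22}=I$. Then $M=R+U_{p,q}$ with $R=\Sigma_{12}$.

Let $A,B$ be small $q\times p$ matrices over $\mathbb F$. Put $\hat A=(I-AR)^{-1}A=A(I-RA)^{-1}$, and define $\hat B$ in the same way. The Schur complement formula gives
\begin{align}
\Delta(A,B)&:=\det\left[I-\begin{pmatrix}I&R\\R^*&I\end{pmatrix}\begin{pmatrix}0&B^*\\A&0\end{pmatrix}\right]
=\det\begin{pmatrix}I-RA&-B^*\\-A&I-R^*B^*\end{pmatrix}\nonumber\\
&\phantom{:}=\det(I-AR)\,\overline{\det(I-BR)}\,\det(I-\hat A\hat B^*)\,.\label{eq:schur}
\end{align}
We also have
\begin{equation}\label{eq:split}
\det(I-AM)=\det(I-AR)\det(I-\hat AU_{p,q})\,.
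\end{equation}
In the last determinant $U_{p,q}$ can be replaced by $U$, if $\hat A$ is padded with zeros to size $m\times m$.

Let $\mathbb F=\mathbb R$. By (b), (c) and \eqref{eq:dup},
$$\Exp\det(I-\hat AU_{p,q})^{-n}=\sum_{\ell(\lambda)\le m}\frac{(n)_{2\lambda}}{h_{2\lambda}}\,\frac{Z_\lambda(\hat A\hat A^*)}{[n+1]_\lambda}=\det(I-\hat A\hat A^*)^{-n/2}\,.$$
The Gaussian integral $\Exp e^{y^*Ax}$ equals $\Delta(A,A)^{-1/2}$. Hence \eqref{eq:schur} and \eqref{eq:split} give
\begin{equation}\label{eq:genreal}
\Exp e^{\Tr AXY^*}=\Delta(A,A)^{-n/2}=\Exp\det(I-AM)^{-n}\,.
\end{equation}
Both sides are analytic near $A=0$. By (b), their homogeneous parts of degree $k$ are
$$\sum_{|\kappa|=k}\frac{1}{h_\kappa}\Tr\bigl(\pi_\kappa(A)\,\Exp\pi_\kappa(XY^*)\bigr)\quad\text{and}\quad
\sum_{|\kappa|=k}\frac{(n)_\kappa}{h_\kappa}\Tr\bigl(\pi_\kappa(A)\,\Exp\pi_\kappa(M)\bigr)\,.$$
Now \eqref{eq:real} follows from (a).

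Let $\mathbb F=\mathbb C$. By (b) and (d),
$$\Exp\det(I-\hat AU_{p,q})^{-n}\,\overline{\det(I-\hat BU_{p,q})}^{\,-n}=\sum_\lambda\frac{(n)_\lambda}{h_\lambda}\chi_\lambda(\hat A\hat B^*)=\det(I-\hat A\hat B^*)^{-n}\,.$$
Since $\Exp e^{y^*Ax+x^*B^*y}=\Delta(A,B)^{-1}$, we get in the same way
$$\Exp e^{\Tr AXY^*}\,\overline{e^{\Tr BXY^*}}=\Delta(A,B)^{-n}=\Exp\det(I-AM)^{-n}\,\overline{\det(I-BM)}^{\,-n}\,.$$
Expanding in $A$ and $\overline B$ gives \eqref{eq:complex}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
If $p,q\le m$, then Lemma \ref{lem:moments} and \eqref{eq:gauss} show that each $P_\lambda$ has the same expectation on the two sides of \eqref{eq:product}.

For general $p$ and $q$, let $W$ be the right-hand side of \eqref{eq:main}. Take $\Gamma_1,\Gamma_2$ independent of $X,Y$, and condition on them. Lemma \ref{lem:moments} applies to the vector $(\Gamma_1x,\Gamma_2^*y)\in\mathbb F^n\times\mathbb F^m$, and for this vector the matrix $M$ is exactly $W$. Together with \eqref{eq:gauss} this gives
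$$d_\lambda\,\Exp P_\lambda(W)=\Exp P_\lambda(\Gamma_1XY^*\Gamma_2)=d_\lambda\,\Exp P_\lambda(XY^*)\,.$$
So $\Exp P_\lambda(W)=\Exp P_\lambda(XY^*)$ whenever $\ell(\lambda)\le n$.

All the matrices being compared have rank at most $n$. The $P_\lambda$ with $\ell(\lambda)\le n$ span the symmetric polynomials in $\sigma_1^2,\dots,\sigma_n^2$. Apply an independent uniform signed permutation to $(\sigma_1,\dots,\sigma_n)$ on each side. The two resulting random vectors have the same mixed moments. Since $\sigma_1(XY^*)\le\|X\|_{HS}\|Y\|_{HS}$ has a finite exponential moment, these moments determine the law.
\end{proof}

\begin{example}
Let $\mathbb F=\mathbb R$ and $p=q=n=1$, with unit variances and correlation $\rho$. Then \eqref{eq:product} says that $|xy|$ is distributed as $|\Gamma_1|\,|\rho+\cos\theta|\,|\Gamma_2|$, where $\theta$ is uniform and $\Gamma_2$ is a Gaussian vector in the plane. The second moments are $1+2\rho^2$ and $1\cdot(\rho^2+\frac12)\cdot2$. The first moments are both $\frac2\pi(\sqrt{1-\rho^2}+\rho\arcsin\rho)$.
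\end{example}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
The function $W\mapsto\Phi(\sigma_1(W),\dots,\sigma_n(W))$ is convex on $n\times m$ matrices \cite{Lewis}, and the right-hand side of \eqref{eq:main} is affine in $\Sigma_{12}$. This gives convexity on the convex set of admissible $\Sigma_{12}$. The substitution $y\mapsto-y$ shows that the function is even. Hence its minimum is at $\Sigma_{12}=0$.
\end{proof}

\section{Narayana Polynomials}
In this section we prove Theorem \ref{th:circ}. The real case needs a relation between the orthogonal group of size $n+1$ and the circular orthogonal ensemble of size $n$. It is close to relations of Forrester and Rains \cite{FR} and may well be known; we include a proof.

\begin{lemma}\label{lem:coe}
Let $U$ be Haar orthogonal of size $n+1$, and let $V$ be Haar unitary of size $n$. Then $\frac12(U_{n,n}+U_{n,n}^\top)$ has the same law as the entrywise real part $\Re(VV^\top)$.
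\end{lemma}

\begin{proof}
Both matrices are bounded and real symmetric. So it is enough to compare their Laplace transforms at positive definite matrices $A$. By Proposition \ref{prop:facts}(b),(c),
$$\Exp e^{\Tr AU_{n,n}}=\sum_{\ell(\lambda)\le n}\frac{Z_\lambda(A^2)}{h_{2\lambda}[n+1]_\lambda}\,.$$
The same statements, now in dimension $n$, give
$$e^{\Tr A\Re(VV^\top)}=\Bigl|e^{\frac12\Tr A^{1/2}VV^\top A^{1/2}}\Bigr|^2
=\Bigl|\sum_{\ell(\lambda)\le n}\frac{[n]_\lambda}{h_{2\lambda}}\langle\pi_{2\lambda}(A^{1/2}V)v_\lambda,v_\lambda\rangle\Bigr|^2\,.$$
By Schur orthogonality, the expectation of this expression is
$$\sum_{\ell(\lambda)\le n}\frac{[n]_\lambda^2}{h_{2\lambda}^2}\,\frac{\langle\pi_{2\lambda}(A)v_\lambda,v_\lambda\rangle}{\chi_{2\lambda}(I_n)}
=\sum_{\ell(\lambda)\le n}\frac{[n]_\lambda Z_\lambda(A^2)}{h_{2\lambda}(n)_{2\lambda}}\,.$$
The two series agree by \eqref{eq:dup}.
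\end{proof}

\begin{proof}[Proof of Theorem \ref{th:circ}]
By \eqref{eq:product} we have $XY^*\simeq\Gamma_1M\Gamma_2$ with $M=\Sigma_{12}+U_{n,m}$. The Gaussian factors are invariant under rotations. So $\Gamma_1M\Gamma_2\simeq\Gamma_1D\Gamma_2'$, where $D$ is the $n\times n$ diagonal matrix of singular values of $M$. The rows of $U_{n,m}$ are orthonormal, and therefore
$$MM^*=(1+\rho^2)I+\rho\,(U_{n,n}+U_{n,n}^*)\,.$$
In the complex case $U_{n,n}=U$, whose eigenvalues $e^{i\theta_j}$ form the circular ensemble with $\beta=2$. In the real case we use Lemma \ref{lem:coe}. The eigenvalues $e^{i\theta_j}$ of $VV^\top$ form the circular ensemble with $\beta=1$. Since $VV^\top$ is symmetric, its real part is its Hermitian part, which has the eigenvalues $\cos\theta_j$.

In both cases the eigenvalues of $MM^*$ are distributed as $1+\rho^2+2\rho\cos\theta_j=|1+\rho e^{i\theta_j}|^2$. Each $\theta_j$ is uniform by rotation invariance, so the last claim is \eqref{eq:parseval}.
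\end{proof}

\section{Free Cumulants}\label{sec:free}
We now identify what replaces the Narayana polynomials when the correlation is not scalar. We use the notation \eqref{eq:measures} and two standard facts.
\begin{enumerate}
\item Haar orthogonal and unitary matrices are asymptotically free from bounded deterministic matrices \cite{CS}.
\item Let $u$ be a Haar unitary which is $*$-free from $r\ge0$, and let $\mu$ be the symmetrized law of $r$. Then the symmetrized law of $|r+u|$ is $\mu\boxplus\eta$ \cite[Proposition 3.5]{HL}.
\end{enumerate}

\begin{prop}\label{prop:free}
Let $p=q=n$, $\Sigma_{11}=\Sigma_{22}=I$ and $\mu_n\to\mu$ weakly. Then the symmetrized singular value distribution of $XY^*/n$ converges in probability to the law whose free cumulants are the moments of $\nu=\mu\boxplus\eta$.
\end{prop}

\begin{proof}
By \eqref{eq:product}, $XY^*\simeq\Gamma_1(R+U_{n,n})\Gamma_2$. We may take $R$ diagonal and nonnegative. By the two facts above, and by interlacing in the real case, the symmetrized singular value distribution of $R+U_{n,n}$ tends to $\nu$. Let $\nu^{(2)}$ be the image of $\nu$ under $s\mapsto s^2$, and let $\MP$ be the Marchenko--Pastur law with parameter $1$. Two applications of the Marchenko--Pastur theorem \cite{MP} show that the squared singular values of $XY^*/n$ have the limiting law $\MP\boxtimes\MP\boxtimes\nu^{(2)}$.

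For a compactly supported law $\alpha$ on $[0,\infty)$, the free cumulants of $\MP\boxtimes\alpha$ are the moments of $\alpha$ \cite[Lecture 12]{NS}. If a symmetric law has even free cumulants $c_{2j}$, then the $k$th free cumulant of its square is $\sum_{\pi\in NC(k)}\prod_{B\in\pi}c_{2|B|}$ \cite[Proposition 11.25]{NS}. Take $c_{2j}$ to be the moments of $\nu^{(2)}$. The sum is then the $k$th moment of $\MP\boxtimes\nu^{(2)}$. So the square of this symmetric law is $\MP\boxtimes\MP\boxtimes\nu^{(2)}$, as required.
\end{proof}

\begin{remark}
For $R=\rho I$ the measure $\nu$ is the law of $\pm|1+\rho e^{i\theta}|$, and the cumulants are \eqref{eq:parseval}. A planar chord always joins an odd position to an even one. Hence the words $(\mathcal X\mathcal X\mathcal X^*\mathcal X^*)^k$ and $(XY^*YX^*)^k$ give the same weight to each planar diagram. With the Wick expansion \cite[Lemma 2.2]{AT}, Proposition \ref{prop:free} therefore recovers the cumulant formula of \cite{AT}.
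\end{remark}

\section{Largest Singular Value}\label{sec:edge}
In this section we prove Theorem \ref{th:tw}. Here $\mathbb F=\mathbb R$ and $m=n+1$. We write $\tr$ for the normalized trace, $\|\cdot\|$ for the operator norm, and $c,C$ for positive constants. Matrix error terms are measured in operator norm. For an $n\times n$ matrix $T\ge0$, define the convex function
$$f_T(\zeta)=\frac1\zeta\tr(I-\zeta T)^{-1}\,,\qquad 0<\zeta<1/\|T\|\,.$$

By \eqref{eq:product}, the number $\sigma_1(XY^*)^2/n^2$ is distributed as $\|\frac1n\Gamma_1\Lambda\Gamma_1^*\|$, where
\begin{equation}\label{eq:Lambda}
\Lambda=\frac1nM\Gamma_2\Gamma_2^*M^*\,,\qquad M=R+U_{n,n}\,.
\end{equation}
Given $\Lambda$, this is the largest eigenvalue of a Wishart matrix. So we can use the following special case of \cite[Theorems 2.9 and 2.11]{FJ}, which extend the result of \cite{LS}.

\begin{prop}[Fan and Johnstone]\label{prop:FJ}
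Let $\Lambda\ge0$ be deterministic $n\times n$ matrices with $\|\Lambda\|\le C$. Suppose that $f_\Lambda$ has a minimum point $\xi$ with $c\le\xi\le C$ and $\xi\|\Lambda\|\le1-c$. Then
$$n^{2/3}\bigl(f''_\Lambda(\xi)/2\bigr)^{-1/3}\Bigl(\bigl\|\tfrac1n\Gamma_1\Lambda\Gamma_1^*\bigr\|-f_\Lambda(\xi)\Bigr)\Longrightarrow\TW\,.$$
\end{prop}

We must check the hypothesis for every $R$, and show that the random centering $f_\Lambda(\xi)$ is within $o(n^{-2/3})$ of $K_n(t_n)^2$.

We start with a deterministic lemma. Let $\mu$ be a symmetric probability measure on $[-1,1]$. Put $\nu=\mu\boxplus\eta$, and define $K$ from $\nu$ as $K_n$ was defined from $\nu_n$. Let $g$ and $g_\nu$ be the Cauchy transforms of $\mu$ and $\nu$. The $\mathcal R$-transform of $\eta$ is $\mathcal R(s)=(\sqrt{1+4s^2}-1)/(2s)$. For $\omega>1$ put
$$b(\omega)=\mathcal R(g(\omega))\,,\qquad w(\omega)=\omega+b(\omega)\,.$$
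Thus $0<b<1$ and $g=b/(1-b^2)$.

\begin{lemma}\label{lem:det}
\begin{enumerate}[(a)]
\item If $\omega_0>1$ and $w'>0$ on $[\omega_0,\infty)$, then $\max\supp\nu<w(\omega_0)$ and $g_\nu(w(\omega))=g(\omega)$ for $\omega\ge\omega_0$.
\item There exist $1<\omega_0<\omega_*$ such that $w'>0$ on $[\omega_0,\infty)$ and $t_*=1/w(\omega_*)$ is the unique minimum point of $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The identity holds for large $\omega$ by additivity of the $\mathcal R$-transform. Hence $g\circ w^{-1}$ continues $g_\nu$ analytically to a neighborhood of $[w(\omega_0),\infty)$, with real values on the real axis. The Stieltjes inversion formula finishes the proof.

(b) Put $\phi=w^2g$. From $g=b/(1-b^2)$ we get $b'=\frac{g'}g\cdot\frac{b(1-b^2)}{1+b^2}$. The Cauchy--Schwarz inequality gives $-g'\ge g^2$, and the symmetry of $\mu$ gives $\omega g\ge1$. Therefore
$$\frac{w\phi'}\phi=2+\frac{g'}g\left(\omega+\frac{b(3-b^2)}{1+b^2}\right)\le1-\frac{b^2(3-b^2)}{1-b^4}=\frac{1-3b^2}{1-b^4}\,.$$
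If $1<\omega<2/\sqrt3$, then $g>\sqrt3/2$, so $b^2>1/3$ and $\phi'<0$. Since $\phi'\to1$ at infinity, $\phi'$ has a largest zero $\omega_*\ge2/\sqrt3$. For $\omega\ge\omega_*$ we have $\phi'\ge0$, that is, $2gw'\ge-g'w>0$. So $w'>0$ on $[\omega_0,\infty)$ for some $\omega_0\in(1,\omega_*)$.

By (a), $K(1/w)=w^2g_\nu(w)=\phi$ on this interval, and so $K'(t_*)=0$. The function $K$ is strictly convex, being $1/t$ plus a power series with nonnegative coefficients.
\end{proof}

In particular $t_n$ exists and is unique. It is enough to prove the rest of the theorem along subsequences, so from now on we assume that $\mu_n\to\mu$ weakly. Fix $\omega_0,\omega_*,t_*$ for this $\mu$, and put
$$w_0=w(\omega_0)<w_*=w(\omega_*)\,,\qquad L=K(t_*)\,.$$
The functions $w$ and $w'$ depend continuously on $\mu$, uniformly on $[\omega_0,\infty)$, and $w'\to1$ at infinity. Hence Lemma \ref{lem:det}(a) applies, with the same $\omega_0$, to all symmetric measures on $[-1,1]$ close to $\mu$. Let $g_n,w_n$ be the functions $g,w$ for $\mu_n$. Then $\max\supp\nu_n\le w_0+o(1)$, and $K_n\to K$ uniformly in a complex neighborhood of $t_*$. Consequently
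\begin{equation}\label{eq:conv}
t_n\to t_*\,,\qquad K_n(t_n)\to L\,,\qquad K_n''(t_n)\to K''(t_*)>0\,.
\end{equation}

The next lemma deals with the Haar factor. Its second part uses the resolvent method of Pastur and Vasilchuk \cite{PV}; see also \cite{Kargin}.

\begin{lemma}\label{lem:haar}
Let $T=MM^*$. Then $\|M\|\le w_0+o_P(1)$. Moreover, for every deterministic sequence $t\to t_*$,
$$t\,f_T(t^2)=K_n(t)+O_P(1/n)\,.$$
\end{lemma}

\begin{proof}
The matrix $M$ is a corner of $\tilde M=\tilde R+U$, where $\tilde R=R\oplus0$ has size $m$. Changing the sign of the last row of $U$ does not change the singular values of $\tilde M$, or any of the traces used below. So for these functions we can use concentration on the special orthogonal group \cite[Chapter 5]{Meckes}. It states that a function which is $1$-Lipschitz in the Hilbert--Schmidt norm deviates from its mean by more than $s$ with probability at most $2e^{-cns^2}$.

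\emph{The norm.} The function $\psi(S)=\Exp\|S+U\|$ is convex and $1$-Lipschitz in operator norm, and it depends only on the singular values of $S$. Hence it is nondecreasing in each singular value. Let $\mathsf q$ be the quantile function of $|s|$ under $\mu$, extended by $1$ to the right of $1$. For $\delta>0$ define a continuous nondecreasing function on $[0,1]$ by
$$\mathsf q_\delta(s)=\min\Bigl\{1,\ \delta+\frac1\delta\int_{s+\delta}^{s+2\delta}\mathsf q\Bigr\}\,.$$
For large $n$, the $i$th smallest singular value of $\tilde R$ is at most $\mathsf q_\delta(i/m)$ for all $i$. The symmetric measure $\mu^\delta$ which corresponds to $\mathsf q_\delta$ tends to $\mu$ as $\delta\to0$.

Let $U'$ be an independent copy of $U$, and let $H$ be the distribution function of the arcsine law on $[-2,2]$. The ordered eigenvalues of $S=\mathsf q_\delta(H(U'+U'^*))$ are $\mathsf q_\delta(i/m)+o(1)$, uniformly in $i$, almost surely. By \cite[Theorem 1.5]{CM}, the norm of any polynomial in independent Haar orthogonal matrices and their transposes converges almost surely to the norm of the same polynomial in free Haar unitaries. Approximate $\mathsf q_\delta\circ H$ by polynomials and use fact (2) of Section \ref{sec:free}. We get $\|S+U\|\to\max\supp(\mu^\delta\boxplus\eta)$. Therefore
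$$\limsup\psi(\tilde R)\le\max\supp(\mu^\delta\boxplus\eta)\,.$$
Letting $\delta\to0$ and using Lemma \ref{lem:det}(a), we obtain $\limsup\psi(\tilde R)\le w_0$. By concentration, for each $w_1\in(w_0,w_*)$ the event $\Omega=\{\|\tilde M\|\le w_1\}$ fails with exponentially small probability. This proves the first claim.

\emph{The trace.} Put $z=1/t$, fix such a $w_1$, and let
$$A=\begin{pmatrix}0&\tilde R\\\tilde R^*&0\end{pmatrix},\qquad B=\begin{pmatrix}0&U\\U^*&0\end{pmatrix},\qquad Q=\varphi(A+B)\,.$$
Here $\varphi$ is smooth, $c\le\varphi\le C$, $|\varphi'|\le C$, and $\varphi(s)=(z-s)^{-1}$ in a neighborhood of $[-w_1,w_1]$. Thus $Q$ is the resolvent on $\Omega$. The complement of $\Omega$ contributes exponentially small errors below. The functions $\tr Q$, $\tr AQ$ and $\tr BQ$ are $Cn^{-1/2}$-Lipschitz in $U$, so their variances are $O(n^{-2})$. Write $\bar g=\Exp\tr Q$.

Let $J$ be the projection onto the first or the last $m$ coordinates, and let $i,j$ be two of these coordinates. Let $e_{ij}$ denote matrix units, and put $E=e_{ij}-e_{ji}$. The law of $B$ is invariant under conjugation by $e^{sE}$. Differentiating $\Exp Q$ at $s=0$ shows that $\Exp Q(EB-BE)Q$ is exponentially small. Multiply on the left by $e_{ji}$ and sum over $i,j$, using
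$$\sum_{i,j} e_{ji}Se_{ij}=\Tr(JS)\,J\,,\qquad \sum_{i,j} e_{ji}Se_{ji}=(JSJ)^\top\,.$$
The result is
$$\Exp\bigl[\Tr(JQ)\,JBQ-\Tr(JQB)\,JQ\bigr]=O(1)\,.$$
The two diagonal blocks of $Q$ have the same trace, because $\tilde M$ is square. The same holds for $QB$, because $Q$ is symmetric. Add the two choices of $J$, divide by $m$ and use the variance bounds. This gives
$$\bar g\,\Exp BQ=(\Exp\tr BQ)\,\Exp Q+O(1/n)\,.$$
Put $\omega_A=z-\Exp\tr BQ/\bar g$. Since $(z-A-B)Q=I$ on $\Omega$, it follows that $(\omega_A-A)\,\Exp Q=I+O(1/n)$. As $c\le\Exp Q\le C$, we conclude that $\omega_A\ge\|R\|+c$ and
\begin{equation}\label{eq:subA}
\bar g=\tr(\omega_A-A)^{-1}+O(1/n)=g_n(\omega_A)+O(1/n)\,.
\end{equation}

Now realize $U$ as $U_1^*U_2$, with independent Haar matrices $U_1,U_2$, and conjugate $A+B$ by $U_1\oplus U_2$. This makes $B$ deterministic, with eigenvalues $\pm1$, and makes the law of $A$ invariant. The traces are unchanged. The same argument, with $\omega_B=z-\Exp\tr AQ/\bar g$, gives $\omega_B\ge1+c$ and $\bar g=\omega_B/(\omega_B^2-1)+O(1/n)$. That is, $\omega_B=1/\bar g+\mathcal R(\bar g)+O(1/n)$. By their definitions, $\omega_A+\omega_B=z+1/\bar g+O(1/n)$. Hence
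\begin{equation}\label{eq:subB}
z=\omega_A+\mathcal R(\bar g)+O(1/n)\,.
\end{equation}
Asymptotic freeness gives $\bar g\to g_\nu(w_*)=g(\omega_*)$, so \eqref{eq:subB} shows that $\omega_A\to\omega_*>\omega_0$. Then \eqref{eq:subA} and \eqref{eq:subB} give $z=w_n(\omega_A)+O(1/n)$. By \eqref{eq:subA} and Lemma \ref{lem:det}(a),
$$\bar g=g_{\nu_n}(w_n(\omega_A))+O(1/n)=g_{\nu_n}(z)+O(1/n)\,.$$
By interlacing, $\tr Q=\tr z(z^2-T)^{-1}+O(1/n)$ on $\Omega$. It remains to use the variance bound and multiply by $z^2$.
\end{proof}

The last lemma deals with the factor $\Gamma_2$.

\begin{lemma}\label{lem:wishart}
Let $T\ge0$ be a deterministic $n\times n$ matrix. Suppose that $c\le\zeta\le C$, $\zeta\|T\|\le1-c$ and $f_T'(\zeta)\le-c$. Put $z=f_T(\zeta)$ and $\Lambda=\frac1nT^{1/2}\Gamma_2\Gamma_2^*T^{1/2}$. Then $\|\Lambda\|\le(1-c')z$ outside an event of exponentially small probability, and
$$f_\Lambda(1/z)=\zeta f_T(\zeta)^2+O_P(1/n)\,.$$
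The constant $c'>0$ and the bounds depend only on $c$ and $C$.
\end{lemma}

\begin{proof}
Let $\gamma\in\mathbb R^n$ and $\gamma'\in\mathbb R^m$ be independent standard Gaussian vectors. Consider the processes $\langle a,\Gamma_2v\rangle$ and $|a|\langle\gamma',v\rangle+\langle\gamma,a\rangle$, indexed by $a=T^{1/2}u$ and $v$, where $u,v$ are unit vectors. The variance of an increment of the second process exceeds that of the first by
$$(|a|-|a'|)^2+2\bigl(|a||a'|-\langle a,a'\rangle\bigr)\bigl(1-\langle v,v'\rangle\bigr)\ge0\,.$$
Let $0<\zeta'<1/\|T\|$, and note that $\zeta'|T^{1/2}u|^2+|(I-\zeta'T)^{1/2}u|^2=1$. The Sudakov--Fernique and Cauchy--Schwarz inequalities give
\begin{align*}
\Exp\|T^{1/2}\Gamma_2\|&\le\Exp\sup_{|u|=1}\bigl(|\gamma'|\,|T^{1/2}u|+\langle T^{1/2}\gamma,u\rangle\bigr)\\
&\le\Exp\bigl(|\gamma'|^2/\zeta'+\gamma^*T(I-\zeta'T)^{-1}\gamma\bigr)^{1/2}\le\bigl(nf_T(\zeta')+1/\zeta'\bigr)^{1/2}\,.
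\end{align*}
Take $\zeta'=\zeta+\varepsilon$ with a small constant $\varepsilon$. Then $f_T(\zeta')\le z-c\varepsilon/2$, and Gaussian concentration proves the first claim.

Let $Q=\varphi(\Lambda)$, where $\varphi$ is smooth, has compact support, and equals $(z-s)^{-1}$ near $[0,(1-c')z]$. Put $\bar h=\Exp\tr Q$. The Gaussian Poincar\'e inequality shows that $\tr Q$ has variance $O(n^{-2})$. Gaussian integration by parts gives, up to an exponentially small error,
$$\Exp\Lambda Q=\Exp\Bigl[\Bigl(\frac mn+\tr\Lambda Q\Bigr)TQ+\frac1nTQ\Lambda Q\Bigr]\,.$$
On the event of the first claim $\Lambda Q=zQ-I$. Therefore
\begin{equation}\label{eq:mp}
z(I-\bar hT)\,\Exp Q=I+O(1/n)\,.
\end{equation}
Along any subsequence on which $\zeta$ and the spectral distribution of $T$ converge, the Marchenko--Pastur theorem says that the limiting Cauchy transform of $\Lambda$ is inverse to $\lim f_T$ near infinity. By convexity $f_T'\le-c$ on $(0,\zeta]$, so this relation continues analytically down to the point $z$. Hence $\bar h=\zeta+o(1)$.

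We can now invert $I-\bar hT$ in \eqref{eq:mp} and take the trace. We get $f_T(\bar h)=z+O(1/n)$, and so $\bar h=\zeta+O(1/n)$. Finally, $f_\Lambda(1/z)=z^2\tr(z-\Lambda)^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tw}]
Let $T=MM^*$, and let $\Lambda$ be as in \eqref{eq:Lambda}. By Lemma \ref{lem:haar}, $t_*^2\|T\|\le1-c$ with probability tending to one. The spectral distribution of $T$ tends to $\nu^{(2)}$. Hence $f_T(t^2)\to K(t)/t$ in probability, uniformly in a complex neighborhood of $t_*$. The derivative of $K(t)/t$ at $t_*$ is $-L/t_*^2<0$. So, with probability tending to one, Lemma \ref{lem:wishart} applies conditionally on $M$, with $\zeta=t^2$ for any $t$ near $t_*$.

Put $\xi_*=t_*/L$. The lemma shows that $\xi_*\|\Lambda\|\le1-c$ with probability tending to one. The spectral distribution of $\Lambda$ converges in probability, so $f_\Lambda$ converges near $\xi_*$, with its derivatives, to a deterministic function $f$. By the lemma again, $f(t/K(t))=K(t)^2$ for $t$ near $t_*$. Differentiating twice at $t_*$, we find
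\begin{equation}\label{eq:second}
f'(\xi_*)=0\,,\qquad f''(\xi_*)=2L^3K''(t_*)\,.
\end{equation}
Thus, with probability tending to one, $f_\Lambda$ has a minimum point $\xi$, and $\xi\to\xi_*$ in probability. In particular the hypothesis of Proposition \ref{prop:FJ} holds with probability tending to one.

To locate the minimum value, take $\tau_0=t_n$ and $\tau_1=t_n+n^{-1/2}$, and put $\xi_j=1/f_T(\tau_j^2)$. Lemmas \ref{lem:haar} and \ref{lem:wishart} give
$$\xi_j=\frac{\tau_j}{K_n(\tau_j)}+O_P(1/n)\,,\qquad f_\Lambda(\xi_j)=K_n(\tau_j)^2+O_P(1/n)\,.$$
Since $K_n'(t_n)=0$, we have $\xi_1-\xi_0=(L^{-1}+o_P(1))\,n^{-1/2}$ and $f_\Lambda(\xi_1)-f_\Lambda(\xi_0)=O_P(1/n)$. Near $\xi_*$ the second derivative of $f_\Lambda$ is bounded above and below by positive constants. Hence $f_\Lambda'(\xi_0)=O_P(n^{-1/2})$, and
$$f_\Lambda(\xi)=f_\Lambda(\xi_0)+O_P(1/n)=K_n(t_n)^2+O_P(1/n)\,.$$
Apply Proposition \ref{prop:FJ} conditionally on $\Lambda$, and use \eqref{eq:second}. We obtain
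$$\frac{n^{2/3}}{L\,K''(t_*)^{1/3}}\left(\frac{\sigma_1(XY^*)^2}{n^2}-K_n(t_n)^2\right)\Longrightarrow\TW\,.$$
Since $\sigma_1(XY^*)/n+K_n(t_n)\to2L$ in probability, the theorem follows from \eqref{eq:conv}.
\end{proof}

\section{Conclusions}\label{sec:concl}
The type B Narayana polynomials of \cite{AT} are the moments of an independent middle factor, which is present at every finite size in a product of two correlated Gaussian matrices. The same decoupling works for every covariance.

Exact results for coupled products go back to Akemann and Strahov \cite{AS}, and were extended in \cite{Liu,ACLS}. These papers give determinantal densities for complex matrices. In \cite{Liu} the coupling is an arbitrary matrix, but both diagonal blocks of the inverse covariance are scalar. Silva and Zhang \cite{SZ} found the limiting density for a scalar coupling, and noted that the Airy kernel follows from their analysis. Theorem \ref{th:main} covers real matrices as well, and places no restriction on the covariance or on the dimensions. We have not found it in the literature.

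The known random matrix results on real cross-covariance matrices include limiting moments for a scalar correlation \cite{BBD}, estimators for the singular values \cite{BBP}, outliers created by signals of finite rank \cite{MZ,LC}, and norm bounds up to constant factors \cite{CSA}. Edge fluctuations for products of independent real Gaussian matrices are studied in \cite{GOE}. To our knowledge, Theorem \ref{th:tw} is the first Tracy--Widom law for a real cross-covariance matrix with arbitrary correlations of full rank. We have proved it only for square matrices with identity marginal covariances.

Several ingredients have precedents. The averages of $\det(I-AU)^{-n}$ in Lemma \ref{lem:moments} are forms of Hua's integrals for the Poisson kernel \cite{Hua}. The matrix $(I+U)\Gamma$ was used in \cite{OSZ} to generate the Bures measure, and the related free convolutions of the arcsine and Marchenko--Pastur laws were studied in \cite{MNPZ}. A scalar predecessor of \eqref{eq:product} is the identity of Nikeghbali and Yor between $|\det(I-U)|$ and products of gamma variables; see \cite[Proposition 3.4]{BHNY}.

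Our proof of Theorem \ref{th:main} compares moments. It would be interesting to find an explicit coupling of the two sides of \eqref{eq:main}.

\end{document}
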